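# Exact Limits of Natural Dithering with Shared Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural dithering stores a vector in $\mathbb R^d$ as one real scale and one short code per coordinate. It reaches constant variance with about $\log_2\ln d$ bits per coordinate. We determine how far this can be improved by adding shared scales, as block floating-point formats do.

Suppose each coordinate is decoded by a few arithmetic operations from its own code and $t$ shared numbers, under an arbitrary sharing pattern. We prove that variance $\omega$ costs exactly
$$\log_2\frac{\ln^{(2t+1)}d}{2z}+o(1)\quad\text{bits per coordinate, where } z\coth z=1+\omega .$$
Thus *each shared scale buys exactly two logarithms*. For $t=0$, natural dithering is $0.84$ bits from optimal. At its bit budget, the variance bound $1/8$ can be lowered to $\frac32\ln2-1\approx0.0397$ and no further.

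If a code may also choose which scale it refers to, the optimum follows the inverse Ackermann hierarchy. Constant bits and constant variance then require chains of references of length $\alpha(d)-O(1)$, and length $\alpha(d)$ suffices.

## 1 Introduction

In data-parallel training, workers compress their gradients before sending them. The usual convergence theory asks only that the compressor $\mathcal C$ belong to the class $\mathbb B(\omega)$, that is,
$$\mathrm E[\mathcal C(x)]=x,\qquad \mathrm E\|\mathcal C(x)\|^2\le(1+\omega)\|x\|^2\qquad\text{for all }x\in\mathbb R^d. \tag{1}$$
We call $\omega$ the variance.

**Natural Dithering.** Horváth et al. (2022) round each $|x_i|/\|x\|$, without bias, to a neighbouring element of $\{0,2^{1-s},\dots,2^{-1},1\}$. They prove that the resulting operator $\mathcal D_{\rm nat}^{2,s}$ satisfies
$$\mathcal D_{\rm nat}^{2,s}\in\mathbb B\big(\tfrac18+d\,4^{1-s}\big). \tag{2}$$
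So $(1+o(1))\log_2d$ signed symbols give variance $1/8+o(1)$. The equally spaced levels of QSGD (Alistarh et al., 2017) need order $\sqrt d$ symbols. Geometric levels were also studied by Ramezani-Kebrya et al. (2021). We ask whether this exponential gain can be repeated while every coordinate stays decodable from a few fixed-width fields.

**Shared Scales.** Practical formats add scales that are shared by groups of coordinates. Examples are nested microexponents (Rouhani et al., 2023), double quantization (Dettmers et al., 2023), and row and column scales (Li et al., 2023). Error analyses exist for particular formats (Soloveychik et al., 2022; Rouhani et al., 2023). We know of no lower bound that covers all sharing patterns.

**Known Limits.** For unrestricted codes, the uncertainty principle of Safaryan et al. (2020) requires $\frac12\log_2(1+1/\omega)$ bits per coordinate. A constant number of bits is achievable by variable-length coding (Alistarh et al., 2017; Albasyoni et al., 2020) or by a dense Kashin transform (Safaryan et al., 2020). RATQ (Mayekar and Tyagi, 2020) uses $O(\log\ln^*d)$ fixed-length bits per coordinate after a random rotation.

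For a single alphabet with one global scale, it is known that a fixed number of values cannot approximate all directions as $d$ grows; see Zadeh and Constantinides (2026). The classical witness is the vector $(i^{-1/2})_i$, and our hard inputs are random versions of it.

**Summary of Contributions.**

- **An exact law for shared scales.** We prove a lower bound for all alphabets, sharing patterns and encoders (Theorem 2). A nested block format attains it, including the constant (Theorem 3).
- **The remaining gain over natural dithering.** The case $t=0$ gives both the bits and the variance that natural dithering leaves unused (Section 3).
- **An inverse Ackermann hierarchy.** When codes select their scales, we determine the optimal bits per coordinate up to an additive constant, uniformly in the depth (Theorems 6 and 7).

| Format | Variance | Bits per coordinate |
|---|---|---|
| Unrestricted (known) | constant | $\Theta(1)$ |
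| Natural dithering (known) | $1/8+o(1)$ | $\log_2\ln d+0.53+o(1)$ |
| **Optimal, no shared scale** | $1/8$ | $\log_2\ln d-0.31+o(1)$ |
| **Optimal, $t$ shared scales** | $1/8$ | $\log_2\ln^{(2t+1)}d-0.31+o(1)$ |
| **Optimal, one selectable scale** | $3/16$ | $\log_2\log^*d\pm O(1)$ |
| **Optimal, chain of $t$ selectable scales** | $3/16$ | $\log_2\lambda_t(d)\pm O(1)$ |

*Table 1: Decimals are rounded. Here $\ln^{(k)}$ is the $k$-fold logarithm, and $\lambda_t$ is defined in Section 4.*

All proofs are in the appendix.

## 2 Wired Formats

A *cell* stores a symbol from a fixed finite alphabet $\mathcal A$ and has *width* $\log_2|\mathcal A|$. A format has $b$ bits per coordinate if its widths sum to at most $bd$. Every format also has a free *header* of between $1$ and $\ln^2d$ real numbers, where $d\ge3$. The header can hold the norm, or a table of levels adapted to the input.

**Definition 1 (Wired format).** A *$(t,\Delta)$-wired format* has one private cell for each coordinate and any number of shared cells, whose symbols are real numbers. Each coordinate $i$ is attached to a fixed set of at most $t$ shared cells. Its private symbol selects an expression with at most $\Delta$ operations from $\{+,-,\times,\min,\max\}$. The inputs of this expression are real constants, the header and the attached cells. Its value is the decoded entry $y_i$.

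A compressor *uses* a format if its output is always the decoding of some contents of the cells and header. The encoder is unrestricted and may be randomized.

The main example is $y_i=c\,s_{j_1}\cdots s_{j_t}\,q_i$, with header $c$, shared scales $s_j$ and private symbol $q_i$. Natural dithering is the case $t=0$. The definition also covers overlapping groups, zero-points, minima of scales, sparse linear decoders and coordinate-dependent alphabets.

Write
$$\psi(z)=z\coth z,\qquad \Lambda=\ln^{(2t+1)}d .$$
The function $\psi$ is increasing, $\psi(z)/z$ is decreasing, and $\max\{1,z\}\le\psi(z)\le1+z$.

**Theorem 2.** *For every $\eta>0$ there is $\Lambda_0$ with the following property. Let $\Lambda\ge\Lambda_0$, let $t,\Delta\le\Lambda^{1/3}$, and let $b\ge1$. If $\mathcal C\in\mathbb B(\omega)$ uses a $(t,\Delta)$-wired format with $b$ bits per coordinate, then*
$$1+\omega\ \ge\ (1-\eta)\,\psi\!\left(\frac{\Lambda}{2(2^b-1)}\right).$$

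**Why two logarithms.** A cell of width $w$ can resolve about $2^w$ octaves of magnitude. Cells of width at least $W$ number at most $bd/W$. Since each supplies only one real parameter, they cannot adapt to magnitudes that occur with frequency much above $b/W$. A suitable input spreads its energy over order $\ln W$ octaves of such magnitudes. Hence the successive widths seen by a coordinate must satisfy, roughly, $\ln W\le2^w$.

## 3 Nested Dithering

The lower bound is attained by an operator that we call *nested dithering*. It uses $t$ levels of nested blocks, each with a power-of-two scale. Its private alphabet is geometric with a negative base:
$$\{0\}\cup\{(-e^z)^k:\ 0\le k\le N-2\}.$$
The header carries a random sign and a random logarithmic offset. The offset is a multiplicative form of subtractive dithering; see Ben Basat et al. (2021) for the additive version.

**Theorem 3.** *For every $\eta>0$ there is $\Lambda_0$ with the following property. If $\Lambda\ge\Lambda_0$ and $N\ge2$ is an integer, then nested dithering uses a $(t,t+1)$-wired format with $\log_2N+\eta$ bits per coordinate. It belongs to $\mathbb B(\omega)$ with*
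$$1+\omega\ \le\ (1+\eta)\,\psi\!\left(\frac{\Lambda}{2(N-1)}\right).$$

So overlapping groups, zero-points and adaptive levels give no asymptotic worst-case gain over nested multiplicative scales.

**Corollary 4.** *(i) Fix $t\ge0$, $\Delta\ge t+1$ and $\omega>0$, and let $\psi(z_\omega)=1+\omega$. As $d\to\infty$, the least number of bits per coordinate at which a $(t,\Delta)$-wired format supports variance $\omega$ is*
$$\log_2\frac{\ln^{(2t+1)}d}{2z_\omega}+o(1).$$
*(ii) With $\Delta=t+1$, bounded bits and bounded variance require $t\ge(\frac12-o(1))\log^*d$, and $t=\frac12\log^*d+O(1)$ suffices.*

**Fewer bits at the same variance.** For $\omega=1/8$ we have $z_\omega\approx0.620$. Without shared scales, the optimal alphabet therefore has about $0.806\ln d$ symbols. Natural dithering has about $1.443\ln d$. The difference is $0.84$ bits per coordinate.

**Less variance at the same bits.** With $(1+o(1))\log_2d$ symbols, the optimal variance tends to
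$$\psi\big(\tfrac12\ln2\big)-1=\tfrac32\ln2-1 .$$
The original alphabet of signed powers of two attains this value once the global scale is randomized (Appendix A.3).

## 4 Linked Formats

A private code could also choose which scale to read, as an index into a table does. That scale could choose another in turn. Each coordinate then reads few cells but may depend on many, so Theorem 2 no longer applies.

**Definition 5 (Linked format).** In a *linked format*, each symbol of a cell specifies a real multiplier and a reference to another cell or to a header number. The value of the cell is the multiplier times the value referred to. The decoded entries are the values of $d$ distinct output cells. The format has *depth* $t$ if every chain of references from an output cell reaches the header after at most $t$ further cells.

Let $A_0(y)=2^y$ and $A_t(y)=A_{t-1}^{\circ y}(1)$, where $\circ y$ denotes $y$-fold composition. Define
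$$\lambda_t(d)=\min\{y:A_t(y)\ge d\},\qquad \alpha(d)=\min\{t\ge1:\lambda_t(d)\le3\}.$$
Thus $\lambda_0=\lceil\log_2\rceil$, $\lambda_1=\log^*$ and $\lambda_2=\log^{**}$, and $\alpha$ is the inverse Ackermann function.

**Theorem 6.** *There is an absolute constant $c_0>0$ such that, for all $t\ge1$, every $\mathcal C\in\mathbb B(\omega)$ that uses a linked format of depth $t$ with $b$ bits per coordinate satisfies*
$$2^b+\omega\ \ge\ c_0\,\lambda_t(d).$$
*In particular, $t\ge\alpha(d)-O(2^b+\omega)$.*

The matching construction stores the output of natural dithering itself, without loss.

**Theorem 7.** *Let $t\ge1$ and $s=\lceil\frac12\log_2d\rceil+3$, so that $\mathcal D_{\rm nat}^{2,s}\in\mathbb B(3/16)$ by (2). This operator uses a linked format of depth $t$ with*
$$b\le\log_2\big(3\lambda_t(d)+15\big)+9$$
*bits per coordinate. In particular, depth $\alpha(d)$ gives $b<14$.*

The proof of Theorem 6 repeatedly finds an unoccupied range of widths. This pattern of argument comes from lower bounds for bounded-depth superconcentrators (Dolev et al., 1983; Pudlák, 1994). Theorem 7 routes the rare large entries through concentrators (Pinsker, 1973).

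## 5 Conclusions and Future Work

The $\log\log d$ cost of natural dithering is the first member of two hierarchies. Each wired scale adds two logarithms, and each selectable scale adds one level of the inverse Ackermann hierarchy. In neither model does a bounded number of scales give constant bits and constant variance.

Two questions remain open: the exact additive constant for linked formats, and the exact law when shared randomness may choose the format.

## References

- A. Albasyoni, M. Safaryan, L. Condat, P. Richtárik. Optimal gradient compression for distributed and federated learning. arXiv:2010.03246, 2020.
- D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.
- R. Ben Basat, M. Mitzenmacher, S. Vargaftik. How to send a real number using a single bit (and some shared randomness). ICALP, 2021.
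- T. Dettmers, A. Pagnoni, A. Holtzman, L. Zettlemoyer. QLoRA: Efficient finetuning of quantized LLMs. NeurIPS, 2023.
- D. Dolev, C. Dwork, N. Pippenger, A. Wigderson. Superconcentrators, generalizers and generalized connectors with limited depth. STOC, 1983.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
- S. Horváth, C.-Y. Ho, Ľ. Horváth, A. N. Sahu, M. Canini, P. Richtárik. Natural compression for distributed deep learning. MSML, 2022; arXiv:1905.10988.
- B. Li, J. Chen, J. Zhu. Memory efficient optimizers with 4-bit states. NeurIPS, 2023.
- P. Mayekar, H. Tyagi. RATQ: A universal fixed-length quantizer for stochastic optimization. AISTATS, 2020.
- M. Pinsker. On the complexity of a concentrator. 7th International Teletraffic Congress, 1973.
- P. Pudlák. Communication in bounded depth circuits. Combinatorica, 1994.
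- A. Ramezani-Kebrya et al. NUQSGD: Provably communication-efficient data-parallel SGD via nonuniform quantization. JMLR, 2021.
- B. Rouhani et al. With shared microexponents, a little shifting goes a long way. arXiv:2302.08007, 2023.
- M. Safaryan, E. Shulgin, P. Richtárik. Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. arXiv:2002.08958, 2020.
- I. Soloveychik, I. Lyubomirsky, X. Wang, S. Bhoja. Block format error bounds and optimal block size selection. arXiv:2210.05470, 2022.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.
- B. Zadeh, G. Constantinides. Direction-preserving number representations. Preprint, 2026 (cited from memory; not used in the proofs).

# Appendix

## A Details and Proofs for Sections 2 and 3

### A.1 A Lemma Needed for Both Lower Bounds

We use Warren's bound in the following form (Warren, 1968; Goldberg and Jerrum, 1995). A family of at most $P$ real polynomials of degree at most $r$ in $m\le P$ variables takes at most $(8erP/m)^m$ sign patterns, with signs in $\{-,0,+\}$. Its application to arithmetic expressions follows Goldberg and Jerrum.

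**Lemma 8.** *For every $\eta>0$ there is $D_0$ with the following property. Let $D\ge D_0$, $K\ge2$, $m\ge1$ and $n\ge Dm$. For $i\in[n]$ and $k\in[K]$, let $\phi_{ik}:\mathbb R^m\to\mathbb R$ be an expression with at most $\Delta\le\sqrt{\ln D}$ operations from $\{+,-,\times,\min,\max\}$. Let $\mathcal C\in\mathbb B(\omega)$ act on $\mathbb R^n$. Suppose that for each output $y$ there is $\theta\in\mathbb R^m$ with*
$$y_i\in\{\phi_{i1}(\theta),\dots,\phi_{iK}(\theta)\}\quad\text{for all } i.$$
*Then*
$$1+\omega\ge(1-\eta)\,\psi\!\left(\frac{\ln D}{2(K-1)}\right).$$

**Proof.** Put
$$\ell=\ln D,\qquad \delta=\ell^{-2},\qquad M=\sqrt D/\ell^4,\qquad z'=\frac{\ln M}{K-1}.$$
All estimates are for large $D$, and all implied constants are absolute. If $K>\ell^2$, the value of $\psi$ in the claim is at most $1+1/\ell$, and there is nothing to prove. So assume $K\le\ell^2$.

*Step 1: a scalar bound.* Let $X$ have density $\ell^{-1}|v|^{-3}$ on $1\le|v|\le M$. Put the remaining mass, which is at least $1/2$, at $0$. Then
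$$V:=\mathrm EX^2=\frac{2\ln M}{\ell}\in[\tfrac12,1].$$
Let $Q\subset\mathbb R$ have at most $K$ points. Its nearest-point cells $I$ are intervals. Replacing each point by the conditional mean of its cell gives
$$\mathrm E\operatorname{dist}(X,Q)^2\ge V-\sum_I\frac{(\mathrm E[X1_{X\in I}])^2}{\Pr(X\in I)},$$
where cells of probability zero are omitted.

The cell containing $0$ has $|\mathrm E[X1_{X\in I}]|\le1/\ell$, so it contributes at most $2\delta$. Every other cell meets the support in an interval $\pm[a,ae^u]$ and contributes
$$\frac{\big(\ell^{-1}a^{-1}(1-e^{-u})\big)^2}{\frac12\ell^{-1}a^{-2}(1-e^{-2u})}=\frac2\ell\tanh\frac u2 .$$
There are at most $K-1$ such cells, and their logarithmic lengths $u$ sum to at most $2\ln M$. By concavity, they contribute at most $\frac2\ell(K-1)\tanh z'=V/\psi(z')$ in total. Hence
$$\mathrm E\operatorname{dist}(X,Q)^2\ge V\big(1-1/\psi(z')-4\delta\big). \tag{3}$$

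*Step 2: counting parameter settings.* Let $\Gamma=\delta\mathbb Z\cap[-M,M]$. Round each $\phi_{ik}(\theta)/(1+\omega)$ toward zero into $\Gamma$. Let $Q_i(\theta)$ be the resulting set of at most $K$ points.

Once the outcomes of its $\min$ and $\max$ operations are fixed, every intermediate result of an expression is a polynomial of degree at most $2^\Delta$. For each expression and each of the at most $2^\Delta$ choices of outcomes, collect:

- the difference of the two arguments of each $\min$ or $\max$;
- the output minus $(1+\omega)g$, for each $g\in\Gamma$.

The signs of these polynomials determine the actual outcomes, one after another, and then the rounded values. The number of polynomials is at most $nK2^\Delta(\Delta+2M/\delta+1)\le nD$. So the number of distinct tuples $(Q_i(\theta))_{i\le n}$ is at most
$$\big(8e2^\Delta nD/m\big)^m\le\big(8e2^\Delta D^2\big)^{n/D}\le e^{3\ell n/D}. \tag{4}$$
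The first inequality holds because the left side increases with $m$ on $(0,n/D]$.

*Step 3: one input defeats all settings.* Let $X_1,\dots,X_n$ be independent copies of $X$. For a fixed tuple, put $Z=\sum_i\operatorname{dist}(X_i,Q_i)^2$. Its terms lie in $[0,4M^2]$, and by (3),
$$\mathrm EZ\ge\mu_0:=nV\big(1-1/\psi(z')-4\delta\big).$$
The event $Z<\mu_0-\delta nV$ is empty unless $\mu_0>\delta nV$. Since $\mu_0\le nV$, this event implies $Z<(1-\delta)\mathrm EZ$. By the multiplicative Chernoff bound, its probability is at most
$$\exp\Big(-\frac{\delta^3nV}{8M^2}\Big)\le\exp\Big(-\frac{\ell^2n}{16D}\Big).$$
By (4), the union of these events over all tuples has probability less than $1/3$. Chebyshev's inequality also gives
$$\Pr\Big(\sum_iX_i^2>(1+\delta)nV\Big)\le\frac{M^2}{\delta^2nV}\le2\ell^{-4}.$$
Hence there is $x\in[-M,M]^n$ such that $\|x\|^2\le(1+\delta)nV$ and
$$\sum_i\operatorname{dist}(x_i,Q_i(\theta))^2\ge nV\big(1-1/\psi(z')-5\delta\big)\quad\text{for all }\theta. \tag{5}$$

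*Step 4: comparison with the compressor.* By (1),
$$\mathrm E\Big\|x-\frac{\mathcal C(x)}{1+\omega}\Big\|^2\le\frac{\omega}{1+\omega}\|x\|^2 .$$
So some output $y$ satisfies the same inequality. Clipping $y/(1+\omega)$ to $[-M,M]^n$ does not increase its distance from $x$. Rounding into $\Gamma$ then moves it by at most $\delta\sqrt n$.

For the parameter $\theta$ of this output, the left side of (5) is therefore at most $nV\big(\frac\omega{1+\omega}+O(\delta)\big)$. It follows that
$$\frac1{1+\omega}\le\frac1{\psi(z')}+O(\ell^{-2}).$$
Since $\psi(z')\le\ell$, we obtain $1+\omega\ge(1-O(1/\ell))\psi(z')$. Finally,
$$z'=\Big(1-\frac{8\ln\ell}{\ell}\Big)\frac{\ell}{2(K-1)},$$
and the claim follows because $\psi(z)/z$ is decreasing. ∎

We apply the lemma to subsets $S$ of the coordinates. This is valid because restricting the inputs to $\mathbb R^S$ and projecting the outputs onto $\mathbb R^S$ preserves (1).

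### A.2 Proof of Theorem 2

Here and in Section A.3, $o(1)$ refers to $\Lambda\to\infty$. Define
$$L_{t+1}=d,\qquad L_j=\ln\ln L_{j+1}\quad(1\le j\le t),$$
so that $\ln L_1=\Lambda$. If $2^b>\Lambda^2$, the value of $\psi$ in the theorem is $1+o(1)$, and the claim is trivial. So assume $2^b\le\Lambda^2$.

By Markov's inequality, at least $d/(b\Lambda+1)\ge d/\Lambda^2$ coordinates have private width at most $b+1/\Lambda$. For each of them, sort the widths of its shared cells as $w_1\le\dots\le w_t$, padding with zeros. Its *type* is the largest $k$ with $w_k\le L_k/(2t)$, or $0$ if there is no such $k$. Some type $k$ is common to a set $S$ of $n\ge d/\Lambda^3$ coordinates.

For $i\in S$, the $k$ narrowest attached cells have total width at most $L_k/2$ when $k\ge1$. All its other attached cells have width greater than $L_{k+1}/(2t)$. Call the latter cells *wide*.

Let $\theta\in\mathbb R^m$ consist of the header and the wide cells, regarded as arbitrary real numbers. If $k=t$, then $m\le\ln^2d$. If $k<t$, the bit budget gives
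$$m\le\frac{2tbd}{L_{k+1}}+\ln^2d\le\frac{\Lambda d}{L_{k+1}}.$$
In both cases $n\ge Dm$ with $D=L_{k+1}/\ln^5L_{k+1}$. Also $\ln D=(1-o(1))\ln L_{k+1}\ge\Lambda/2$, so $\Delta\le\sqrt{\ln D}$.

For each $i\in S$, list one expression in $\theta$ for every joint content of its private cell and its $k$ narrow cells. Lemma 8 applies to these lists.

If $k=0$, we may take $K=\lfloor2^{b+1/\Lambda}\rfloor$. Since $b\ge1$, we have $K-1\le(1+o(1))(2^b-1)$. As $\ln D=(1-o(1))\Lambda$, the lemma gives the claimed bound.

If $k\ge1$, we may take $K\le2\Lambda^2e^{L_k/2}$, while $\ln D\ge\frac12e^{L_k}$. The lemma with $\eta=\frac12$ gives
$$1+\omega\ge\frac{\ln D}{4K}\ge\frac{e^{L_k/2}}{16\Lambda^2}\ge1+\Lambda,$$
because $L_k\ge e^\Lambda$. This exceeds the claimed bound. ∎

### A.3 Proof of Theorem 3

We map $0$ to $0$, so let $x\ne0$.

*Blocks.* Put $B_{t+1}=d$. For $j\le t$, let $B_j$ be the least power of two that is at least $L_j\ln L_j$. The level-$j$ blocks are consecutive runs of $B_j$ coordinates, the last possibly shorter. They are nested, and $\ln B_1=(1+o(1))\Lambda$.

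*Scales.* Set $\rho_{[d]}=\|x\|$ and $k_j=\lceil\log_4(2B_{j+1})\rceil$. For a level-$j$ block $I$ with parent $J$, let $\rho_I$ be the smallest element of $\{2^{-k}\rho_J:0\le k\le k_j\}$ that is at least $\|x_I\|$. It exists because $\rho_J\ge\|x_J\|$. The shared cell of $I$ stores $\rho_I/\rho_J$.

This cell has width $\log_2(k_j+1)\le2L_j$, and there are at most $2d/B_j$ cells at level $j$. So all shared cells together cost at most $\sum_j4/\ln L_j\le8/\Lambda$ bits per coordinate.

We have $\rho_I\le\max\{2\|x_I\|,2^{-k_j}\rho_J\}$, and $J$ has at most $B_{j+1}$ children. Therefore
$$\sum_{\text{level }j}\rho_I^2\le4\|x\|^2+\frac12\sum_{\text{level }j+1}\rho_J^2 .$$
By downward induction,
$$\sum_{\text{level }1}\rho_I^2\le8\|x\|^2. \tag{6}$$

*Header and alphabet.* Define
$$z=\frac{\frac12\ln B_1+2\ln\ln B_1}{N-1},\qquad \kappa=(2+2z)e^{-(N-1)z}\le\frac{2}{\sqrt{B_1}\ln B_1}\le1 .$$
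The encoder draws a uniform sign $\sigma$ and an independent uniform $U\in[0,1)$. It stores $c=\sigma\kappa e^{zU}\|x\|$ in the header. A coordinate is decoded as the product of $c$, its $t$ scales and its private symbol from the alphabet of Section 3.

Let coordinate $i$ lie in the level-1 block $I$, and put $\mu=\kappa\rho_I$. Its available nonzero values are
$$\sigma(-1)^k\mu e^{z(k+U)},\qquad 0\le k\le N-2 .$$
For either fixed sign, the magnitudes of the values of that sign have two properties.

- (a) Consecutive magnitudes have ratio $e^{2z}$.
- (b) Their expected counting measure is $dv/(2zv)$ on $[\mu,\mu e^{(N-1)z})$.

*Rounding.* Put
$$v^-=\max\Big\{\mu,\ \frac{2z|x_i|}{e^{2z}-1}\Big\},\qquad v^+=v^-+2z|x_i| .$$
Since $v^+\le e^{2z}v^-$, property (a) shows that at most one available value has the sign of $x_i$ and magnitude in $[v^-,v^+)$. Let $y_i$ be that value, or $0$ if there is none.

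The window lies inside the range in (b), because
$$v^+\le\mu+(1+2z)|x_i|\le(2+2z)\rho_I=\mu e^{(N-1)z}.$$
Hence $\mathrm E|y_i|=(v^+-v^-)/(2z)=|x_i|$, which proves unbiasedness. Likewise,
$$\mathrm Ey_i^2=\frac{(v^+)^2-(v^-)^2}{4z}=|x_i|\big(v^-+z|x_i|\big)\le\mu|x_i|+\psi(z)x_i^2 ,$$
where we used $\psi(z)=z+2z/(e^{2z}-1)$.

Sum over $i$, and use $\|x_I\|_1\le\sqrt{B_1}\|x_I\|$, Cauchy–Schwarz and (6). This gives
$$\mathrm E\|y\|^2\le\big(\psi(z)+\kappa\sqrt{8B_1}\big)\|x\|^2\le\Big(\psi(z)+\frac6{\ln B_1}\Big)\|x\|^2 .$$
Since $z=(1+o(1))\Lambda/(2(N-1))$, the theorem follows. ∎

*Powers of two.* Take $t=0$, $z=\frac12\ln2$ and $N=2s+1$, with $s=\lceil\frac12\log_2d+2\log_2\ln d\rceil$. Use the alphabet $\{0\}\cup\{\pm2^k:0\le k<s\}$ and the header $c=\kappa2^U\|x\|$, where $\kappa=(2+2z)2^{-s}$. Properties (a) and (b) hold unchanged. The same calculation gives variance $\frac32\ln2-1+o(1)$.

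### A.4 Proof of Corollary 4

Part (i) follows by inverting the continuous, strictly increasing function $\psi$ in Theorems 2 and 3.

For the lower bound in (ii), fix $\varepsilon\in(0,\frac12)$ and let $t=\lfloor(\frac12-\varepsilon)\log^*d\rfloor$. Then $\Lambda$ is at least a tower of exponentials of height $2\varepsilon\log^*d-O(1)$. So $\Lambda\to\infty$ and $t+1\le\Lambda^{1/3}$ for large $d$. Theorem 2 now excludes bounded $b$ and $\omega$, for this $t$ and hence for every smaller one.

For the upper bound, take $\eta=1$ and $N=3$ in Theorem 3, and choose the largest $t$ with $\Lambda\ge\Lambda_0$. Then $\Lambda<e^{e^{\Lambda_0}}$, so the variance is bounded, and $t\le\frac12\log^*d+O(1)$. ∎

## B Details and Proofs for Section 4

The functions $A_t$ are increasing. By induction they satisfy
$$A_t(y)\ge2^y,\qquad A_t(y+1)=A_{t-1}(A_t(y)),\qquad A_{t-1}^{\circ k}(y)\le A_t(y+k). \tag{7}$$

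### B.1 Proof of Theorem 6

The *height* of a cell is the largest number of cells on a chain from it to the header, counting the cell itself. An *$(r,K,M)$-description* of the format consists of:

- a set $S$ of at least $d/K$ coordinates;
- a set $F$ of at most $d/M$ header numbers and cells, containing the whole header;
- for each $i\in S$, a list of at most $K$ options, each a constant times the value of a member of $F$ or of a cell of height at most $r$.

We require that, whatever is stored, each $y_i$ with $i\in S$ equals one of its options.

**Claim.** *Let $C_0$ be a large absolute constant, and let $K\ge\max\{b+1,C_0(1+\omega)\}$ be an integer. If an $(r,K,M)$-description exists, then $M\le A_r(K^2)$. If $r\ge1$, then moreover $M\le A_r(6K)$.*

We use induction on $r$. For $r=0$, all options are multiples of members of $F$. Suppose $M>2^{K^2}$. Then $D=M/K$ satisfies $\ln D\ge K^2/2$. Lemma 8, with $\eta=\frac12$ and the values of $F$ as parameters, gives $1+\omega\ge K/8$. This contradicts the choice of $K$.

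Now let $r\ge1$ and write $A=A_{r-1}$. Set $W_0=K$ and $W_{k+1}=A^{\circ4}(W_k)$. Suppose that $M>W_{K+1}$.

Each list mentions at most $K$ cells. So one of the $K+1$ intervals $(W_k,W_{k+1}]$, $0\le k\le K$, contains none of their widths. Choose one $k$ that works for at least $d/(K(K+1))$ coordinates, and keep only these coordinates.

Add to $F$ all cells of width greater than $W_{k+1}$. The new set has size at most
$$\frac dM+\frac{bd}{W_{k+1}}\le\frac{Kd}{W_{k+1}}.$$
Every option that still refers to a cell outside $F$ refers to a cell of width at most $W_k$. Replace it by one option for each symbol of that cell. The new options refer to the header or to cells of height at most $r-1$.

Both $K2^{W_k}$ and $K(K+1)$ are at most $4^{W_k}$. So we have obtained an $(r-1,\,4^{W_k},\,W_{k+1}/K)$-description. The induction hypothesis gives
$$W_{k+1}\le K\,A(16^{W_k}).$$
Put $Y=A^{\circ3}(W_k)$. By (7), $A(A(W_k))\ge16^{W_k}$, so $Y\ge A(16^{W_k})$. Also $Y\ge K$. Thus $W_{k+1}\le Y^2$. But $W_{k+1}=A(Y)\ge2^Y>Y^2$, a contradiction.

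Therefore
$$M\le W_{K+1}\le A_r(5K+4)\le A_r(6K)\le A_r(K^2),$$
which proves the claim.

By Markov's inequality, at least $d/(b+1)$ output cells have width at most $b+1$. Their symbols give a $(t,K,d/\ln^2d)$-description with $K=\lceil2^{b+1}+C_0(1+\omega)\rceil$. For $d$ above an absolute constant, the claim and (7) yield
$$d\le2^{d/\ln^2d}\le A_t(6K+1).$$
So $\lambda_t(d)\le6K+1=O(2^b+\omega)$. Smaller $d$ are covered by decreasing $c_0$, since $\lambda_t(d)\le\lceil\log_2d\rceil$.

Finally, for $y\ge3$, (7) gives $A_{r+1}(y)\ge A_r(2^{y-1})\ge A_r(y+1)$. Hence $\alpha(d)\le t+\lambda_t(d)$, which proves the last assertion. ∎

### B.2 Proof of Theorem 7

*Large entries are rare.* Let $y=\mathcal D_{\rm nat}^{2,s}(x)$ with $x\neq0$, and store $c=2^{5-s}\|x\|$ in the header. Each nonzero entry of $y$ is $\pm c2^u$ for an integer exponent $u\ge-4$.

For $a\ge0$, an exponent of at least $a$ requires $|x_i|\ge c2^{a-1}$. Since $4^{s-4}\le d$, it follows that
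$$\text{at most } d\,4^{-a}\text{ entries have exponent at least }a. \tag{8}$$

*Routing.* Let $a\ge3$ and $4^a\le d$, and put $m_a=\lceil6d2^{-a}\rceil$. Then $m_a\le7d2^{-a}\le d$. We claim that $d$ sources can each be given three targets in $[m_a]$ so that any set of at most $d4^{-a}$ sources can be matched to distinct targets.

Choose the targets independently and uniformly. If Hall's condition fails, then some $k\le d4^{-a}$ sources have all their targets inside a set of size $k$. This has probability at most
$$\sum_{1\le k\le d4^{-a}}\binom dk\binom{m_a}k\Big(\frac k{m_a}\Big)^{3k}\le\sum_{1\le k\le d4^{-a}}\Big(\frac{e^2dk}{m_a^2}\Big)^k\le\sum_{k\ge1}\Big(\frac{e^2}{36}\Big)^k<1 .$$
Fix a good choice for each $a$.

*Arrays.* Let $h_0(a)=2^a$ and $h_r(a)=h_{r-1}^{\circ a}(a+1)$, so that $h_r\ge A_r$. We build an array $G_r(a)$ of $m_a$ cells of height at most $r+1$. It will represent any vector that satisfies (8) and whose nonzero entries have exponents in $[a,h_r(a))$. Arrays with $4^a>d$ are never needed and are omitted.

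A cell of $G_0(a)$ has the multipliers $0$ and $\pm2^u$ for $a\le u<2^a$, all referring to the header.

For $r\ge1$, put $a_0=a+1$ and $a_{j+1}=h_{r-1}(a_j)$. Create the arrays $G_{r-1}(a_j)$ for $0\le j<a$. A cell of $G_r(a)$ has the multipliers $0,\pm2^a$, referring to the header. For each $j$, it also has three symbols with multiplier $1$ that refer to its three targets in $G_{r-1}(a_j)$.

To represent a vector, store zeros and entries of exponent $a$ directly. By (8), the entries with exponents in $[a_j,a_{j+1})$ can be matched to distinct cells of $G_{r-1}(a_j)$. Store them there recursively, and set the unmatched cells to zero. Each recursive instance again satisfies (8).

In both cases, a cell of $G_r(a)$ has at most $2^{a+1}$ symbols.

*Output cells.* Give each output cell the 15 multipliers $0$ and $\pm2^u$ for $-4\le u\le2$, referring to the header. Now put $a_0=3$ and $a_{j+1}=h_{t-1}(a_j)$. For each $j<\lambda_t(d)$, add three references into an array $G_{t-1}(a_j)$.

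Since $a_{\lambda_t(d)}\ge A_t(\lambda_t(d))\ge d$, every exponent is covered, and $y$ is stored by the same matching procedure. The depth is $t$.

*Cost.* By induction, $G_r(a)$ and the arrays below it have distinct starting exponents in $[a,h_r(a))$. So each $a\ge3$ starts at most one array in the whole format. All arrays together cost at most
$$\sum_{a\ge3}7\cdot2^{-a}(a+1)=8.75$$
bits per coordinate. The output cells cost at most $\log_2(3\lambda_t(d)+15)$ bits each. ∎

## C Limitations and Extensions

The lower bounds concern worst-case inputs and a format fixed in advance. Some restriction on the decoder is necessary. If a shared cell could be read through an arbitrary table, one wide cell could hold an entire entropy-coded message, and a constant number of bits per coordinate would suffice.

The results are asymptotic. For $t\ge1$ the iterated logarithms are tiny at practical dimensions, so the theorems do not rank particular hardware formats.

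Nested dithering correlates the rounding errors of different coordinates through its header. This does not affect membership in $\mathbb B(\omega)$. The distributed SGD analysis of Horváth et al. (2022) therefore applies to it when every compression uses fresh randomness.
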